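# The Lowest Clustering Accuracy Allowed by a Given Normalized Mutual Information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Clustering methods are commonly ranked by accuracy (AC), computed from an optimal one-to-one matching of clusters to classes, and by normalized mutual information (NMI). We ask how low the first score can be when the second is given. For $k$ classes of equal size and at most $k$ clusters, we prove $\mathrm{AC}\ge\Psi(h)$, where $h=(1-\mathrm{NMI})\log_2k$ and $\Psi$ is the value of an explicit linear program. The bound holds for every $k$, and its ratio to the true minimum tends to one as the mutual information grows. We find $\Psi$ in closed form for accuracies down to $3/11$. In the same setting, $1-\mathrm{AC}\le\frac34h$ and $\mathrm{AC}\ge e^{-1/e}k^{\mathrm{NMI}-1}$, and neither constant can be improved. For arbitrary class sizes, we determine the least accuracy, over all $k$, at a given variation of information. We also determine the optimal exponent of $k$ at a given NMI.

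**INDEX TERMS** Clustering accuracy, normalized mutual information, reverse Fano inequality, bipartite matching.

## I. INTRODUCTION

Clustering methods, including those based on non-negative matrix factorization (NMF), are usually evaluated against known classes. Suppose that a dataset has $k\ge2$ classes and is divided into at most $k$ clusters. Let $C$ and $C'$ be the class and the cluster of a random example. Their joint distribution is a $k\times k$ *table* $P=(p_{ij})$, with row sums $p_i$ and column sums $q_j$. The two standard scores are

$$\mathrm{AC}=\max_{\sigma}\sum_i p_{i\sigma(i)},\qquad \mathrm{NMI}=\frac{\mathrm{MI}}{\max\{H(C),H(C')\}}.\tag{1}$$

Here $\sigma$ ranges over permutations, $H$ is entropy, and MI is the mutual information of $C$ and $C'$. Logarithms are to base two, and the denominator is assumed positive.

Wang *et al.* [1] use these scores to compare their robust semi-supervised NMF (RSS-NMF) with nine other methods. In many of their entries, NMI is well above AC. On five equally large classes, for example, RSS-NMF is credited with an NMI of 89.62% and an AC of 71.39%. Can any clustering have these scores? More generally, **how low can AC be when NMI is given?**

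Classical reverse Fano inequalities answer this question for purity, which lets several clusters name the same class. A matching behaves differently. Splitting a class lowers AC without losing information about the class, and merging two classes frees a cluster that can be used for such a split. The worst clusterings combine the two operations.

Call a table *balanced* if $p_i=1/k$ for all $i$. Then $H(C')\le\log k=H(C)$, so

$$h:=H(C\mid C')=(1-\mathrm{NMI})\log k.\tag{2}$$

Our main result, Theorem 3, identifies the best lower bound $\Psi(h)$ on the accuracy of balanced tables that is valid for all $k$. Its first slope is $-3/4$, against $-1/2$ for purity. For fixed $\mathrm{NMI}=\eta\in(0,1)$ and $k\to\infty$, the least accuracy is $(e^{-1/e}+o(1))\,k^{\eta-1}$. Without balance, the exponent $\eta-1$ becomes $-2(1-\eta)/(2-\eta)$.

The main tool is a rounding of the dual variables of the matching. It replaces every cluster by a random cluster of one of two simple kinds, and it increases neither the expected entropy nor the expected bound on the matching.

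Section II reviews earlier bounds. Section III states the results, Section IV applies them to the scores in [1], and Section V concludes. The remaining proofs are in the appendices.

## II. RELATED WORKS

### A. ENTROPY AND ERROR PROBABILITY

Fano's inequality [2] bounds AC from above in terms of $H(C\mid C')$. Lower bounds are known for the purity $\sum_j\max_ip_{ij}$. Let $\Phi$ be the convex decreasing polygon through the points $(\log s,1/s)$, $s=1,2,\dots$. It satisfies

$$\Phi(v)\ge 1-v/2,\qquad \Phi(v)\ge2^{-v}.\tag{3}$$

Kovalevsky [3], Tebbe and Dwyer [4], and Feder and Merhav [5] showed that purity is at least $\Phi(H(C\mid C'))$, and that this is sharp. The linear form also appears in Hellman and Raviv [6]. Ho and Verdú [7] treat a prescribed class distribution.

These results give a weak bound on AC. Choose a largest cell in every row and in every column. The cells chosen twice form a matching, so

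$$1-\mathrm{AC}\le \tfrac12\mathrm{VI},\qquad \mathrm{VI}:=H(C\mid C')+H(C'\mid C).\tag{4}$$

For balanced tables, (4) gives $1-\mathrm{AC}\le h$, which says nothing once $h\ge1$.

We also use a theorem of Harremoës and Topsøe [8]: for every probability vector $u$, the point $(\sum_iu_i^2,H(u))$ lies on or above the polygon through the points $(1/s,\log s)$.

### B. COMPARISON OF CLUSTERINGS

Meilă [9] studied the variation of information VI. In [10] she proved that $1-\mathrm{AC}$ is locally equivalent to the Hamming and $\chi^2$ distances between clusterings. Vinh *et al.* [11] compared normalizations of MI, and Chacón and Rastrojo [12] found the minimum adjusted Rand index for given numbers of clusters. We know of no earlier determination of the least matching accuracy at a given NMI.

### C. MATCHINGS

Marcus and Ree [13] proved that a doubly stochastic matrix has a permutation whose weight is at least the sum of the squared entries. With Jensen's inequality, this gives $\mathrm{AC}\ge2^{\mathrm{MI}}/k$ when the classes *and* the clusters all have equal size. Theorem 2 adapts their argument to unequal sizes. It uses the classical bound $(\log e)/e$ on the negative part of a relative entropy [14].

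## III. SHARP LOWER BOUNDS ON ACCURACY

### A. TWO DECOMPOSITIONS

For a non-negative vector $z$, put $|z|=\sum_iz_i$ and

$$\mathcal E(z)=\sum_iz_i\log\frac{|z|}{z_i}.$$

This function is non-negative, concave and homogeneous of degree one, hence superadditive. Summing it over the columns of $P$ gives $H(C\mid C')$, and summing it over the rows gives $H(C'\mid C)$.

*Splitting a matrix.* Let $\nu(A)$ be the largest weight of a matching in a non-negative matrix $A$. By Egerváry's theorem [15], there are $\alpha_i,\beta_j\ge0$ with $\alpha_i+\beta_j\ge A_{ij}$ and $\sum_i\alpha_i+\sum_j\beta_j=\nu(A)$. We may assume $\beta_j\le\max_iA_{ij}$. Define

$$y_{ij}=\min\{A_{ij},\beta_j\},\qquad x_{ij}=A_{ij}-y_{ij}\le\alpha_i.\tag{5}$$

*Layering a vector.* Let $S_t$ index the $t$ largest entries of a non-negative vector $z$. Put $\pi_t=t(z_{(t)}-z_{(t+1)})$, where $z_{(t)}$ is the $t$-th largest entry and the entry after the last is zero. Then

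$$z=\sum_t\frac{\pi_t}{t}\mathbf 1_{S_t},\qquad\sum_t\pi_t=|z|,\qquad\sum_t\frac{\pi_t}{t}=\max_iz_i.\tag{6}$$

This is a standard route to the purity bound of [3]–[5].

### B. ARBITRARY CLASS SIZES

The polygon for purity also governs the matching, once both conditional entropies are counted.

**Theorem 1:** Every table satisfies $\mathrm{AC}\ge\Phi(\mathrm{VI})$. For every $v\ge0$, some table, of a size depending on $v$, has $\mathrm{VI}=v$ and $\mathrm{AC}=\Phi(v)$.

The next result uses the limit on the number of clusters.

**Theorem 2:** Every $k\times k$ table satisfies $\mathrm{AC}\ge2^{\mathrm{MI}}/(2k)$. Every balanced table satisfies

$$\mathrm{AC}\ge e^{-1/e}\,2^{\mathrm{MI}}/k=e^{-1/e}k^{\mathrm{NMI}-1}.\tag{7}$$

Neither $1/2$ nor $e^{-1/e}$ can be replaced by a larger constant valid for all $k$.

**Corollary 1:** Every $k\times k$ table with $\mathrm{NMI}=\eta$ satisfies

$$1-\mathrm{AC}\le(1-\eta)\log k,\qquad \mathrm{AC}\ge(2k)^{-2(1-\eta)/(2-\eta)}.\tag{8}$$

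As $k\to\infty$, the coefficient one in the first bound is optimal. So is the exponent in the second, for each $\eta\in(0,1)$.

### C. THE CURVE FOR BALANCED CLASSES

Describe a cluster by the vector $z$ of the fractions of the classes that it contains. A *type* $\tau$ is such a vector $z_\tau$ together with a *charge* $\kappa_\tau$. There are two kinds.

- A **merge type** has $z=(1,\dots,1)$, with $s\ge1$ entries, and $\kappa=1$.
- A **split type** has $z=(1/t_1,\dots,1/t_n)$, with $n\ge1$ and positive integers $t_i$, and $\kappa=\sum_iz_i^2$.

The charge bounds the contribution to a matching. A cluster of whole classes contributes at most one. A class cut into $t$ equal pieces contributes at most $1/t$, that is, $1/t^2$ per piece.

Define

$$\Psi(h)=\inf\Big\{\sum_\tau w_\tau\kappa_\tau:\ \sum_\tau w_\tau|z_\tau|=1,\ \ \sum_\tau w_\tau\le1,\ \ \sum_\tau w_\tau\mathcal E(z_\tau)\le h\Big\},\tag{9}$$

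where $w\ge0$ has finite support. The function $\Psi$ is convex and non-increasing on $[0,\infty)$, with values in $[0,1]$.

Let $a_k(h)$ be the infimum of AC over balanced $k\times k$ tables with $H(C\mid C')\le h$. The balanced tables constructed below have rational entries, so they arise from finite datasets.

**Lemma 1:** For all $k$ and $h$, $a_k(h)\ge\Psi(h)$.

**Lemma 2:** Let $w$ be feasible in (9). For all large $k$ there is a balanced table with $H(C\mid C')\le h+O(1/k)$ and $\mathrm{AC}\le\sum_\tau w_\tau\kappa_\tau+O(1/k)$. The implied constants depend only on $w$.

Call positive numbers $(\lambda,\mu,\theta)$ a *certificate* if

$$\kappa_\tau+\lambda\mathcal E(z_\tau)+\mu\ge\theta|z_\tau|\quad\text{for every type }\tau.\tag{10}$$

Multiplying (10) by $w_\tau$ and summing gives $\Psi(h)\ge\theta-\mu-\lambda h$ for all $h\ge0$.

**Lemma 3:** With $L=\log3$, each row of Table 1 is a certificate.

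**TABLE 1.** Four certificates.

| $\lambda$ | $\mu$ | $\theta$ |
|---|---|---|
| $3/4$ | $1/2$ | $3/2$ |
| $3/(18L-20)\approx0.3517$ | $2\lambda/3\approx0.2345$ | $1/2+2\mu\approx0.9690$ |
| $4/(9L)\approx0.2804$ | $1/6$ | $5/6$ |
| $8/(192-99L)\approx0.2280$ | $3L\lambda/8\approx0.1355$ | $1/3+3\mu\approx0.7399$ |

**Lemma 4:** If $h\to\infty$ and $\log k-h\to\infty$, then $\limsup 2^ha_k(h)\le e^{-1/e}$.

### D. THE MAIN THEOREM

**TABLE 2.** Extremal clusterings. Each uses as many clusters as classes.

| Classes | Clustering | $h$ | AC |
|---|---|---|---|
| 1 | the class is kept intact | $0$ | $1$ |
| 3 | two classes are merged, one is halved | $2/3$ | $1/2$ |
| 5 | three classes are merged, two are halved | $3L/5$ | $2/5$ |
| 4 | three classes are merged, one is cut in thirds | $3L/4$ | $1/3$ |
| 11 | two groups of four are merged, three are cut in thirds | $16/11$ | $3/11$ |

**Theorem 3:** Consider $k$ classes of equal size and at most $k$ clusters.

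**(a)** Every clustering satisfies $\mathrm{AC}\ge\Psi((1-\mathrm{NMI})\log k)$. So do scores averaged over runs with the same $k$.

**(b)** On $[0,16/11]$, $\Psi$ is the polygon through the five points $(h,\mathrm{AC})$ of Table 2. Each point is attained whenever $k$ is a multiple of the number of classes in its row. Moreover $\Psi(h)\ge1-\frac34h$ for all $h$, and the constant $3/4$ is optimal for every $k\ge3$.

**(c)** For all $h$, $\Psi(h)\ge e^{-1/e}2^{-h}$. As $h\to\infty$, $2^h\Psi(h)\to e^{-1/e}$.

**(d)** The ratio $a_k(h)/\Psi(h)$ tends to one along every sequence of pairs $(k,h)$ with $\log k-h\to\infty$.

*Proof:* Part (a) follows from Lemma 1, (2) and convexity.

For (b), disjoint copies of a clustering in Table 2 have the same $h$ and AC. Lemma 1 and convexity therefore place $\Psi$ on or below the polygon. The line $\theta-\mu-\lambda h$ from row $i$ of Table 1 passes through points $i$ and $i+1$ of Table 2, so Lemma 3 gives the reverse inequality. The first line is $1-\frac34h$. For $k\ge3$, merge two classes, halve a third and keep the others intact. This gives $1-\mathrm{AC}=3/(2k)$ and $h=2/k$.

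By (b) and convexity, $\Psi$ is continuous on $[0,\infty)$. For $h>0$, apply Lemma 2 at $h-\varepsilon$ and let $\varepsilon\to0$. Together with Lemma 1, this gives

$$\lim_{k\to\infty}a_k(h)=\Psi(h).\tag{11}$$

At $h=0$ both sides equal one.

Inequality (7) gives $a_k(h)\ge e^{-1/e}2^{-h}$, and (11) transfers this bound to $\Psi$. Lemmas 1 and 4, with $k=\lceil4^h\rceil$, give the limit in (c).

For (d), it suffices to consider subsequences on which $h$ has a finite or infinite limit. In the finite case, use (11), the monotonicity of $a_k$, and the continuity and positivity of $\Psi$. In the infinite case, use Lemmas 1 and 4 and part (c). ∎

### E. THE CURVE BEYOND THE FOUR SEGMENTS

Any proposed certificate can be tested on finitely many types. A merge type can violate (10) only if $s<2^{\theta/\lambda}$.

If a split type violates (10), take one with the fewest entries. Let $c$ be its total mass and $b$ its smallest entry. Violation requires $c>\mu/\theta$. Deleting $b$ restores (10) and lowers $\mathcal E$ by at least $b\log(c/b)$, so $c/b<2^{\theta/\lambda}$. This bounds both the number of entries and their denominators.

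Split types with unequal entries are needed. Take $(\lambda,\mu,\theta)=(0.175,0.1,0.625)$.

- Inequality (10) holds for all merge types, with equality at $s=4$.
- It holds for every split type with $s$ equal entries $1/t$, where it reads $1/t+\mu t/s+\lambda\log s\ge\theta$. The minimum of the left side is $0.633\ldots$ for $s=1$ and $0.625$ for $s=2$, and it exceeds $0.64$ for $s\ge3$.
- It fails for $z=(1/4,1/5)$, where its two sides are $0.2805\ldots$ and $0.28125$.

Mix this last type with the merge type $s=4$ so that $\sum_\tau w_\tau=\sum_\tau w_\tau|z_\tau|=1$. The resulting point lies strictly below every mixture of types with equal entries.

## IV. APPLICATION TO REPORTED SCORES

We run no experiments. Instead we apply the bounds to Tables 4 and 5 of [1], under the following assumptions:

- both scores are computed by (1) on the same runs;
- there are at most $k$ clusters;
- for the GT dataset, which has 15 images per class, equally many images of each class are scored.

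We use Theorem 3(b) for GT and the first bound of (8) for the unbalanced UMIST dataset. Both are linear in the scores, so they apply to averages.

**TABLE 3.** Pairs in [1] that violate the bounds. The last three columns concern RSS-NMF and are in percent.

| Dataset | $k$ | Violating pairs | Reported NMI | Reported AC | Required AC |
|---|---|---|---|---|---|
| UMIST | 2 | 10 of 10 | 90.42 | 88.52 | $\ge90.42$ |
| GT | 2 | 10 of 10 | 90.30 | 89.33 | $\ge92.72$ |
| GT | 5 | 2 of 10 | 89.62 | 71.39 | $\ge81.92$ |

Under these assumptions the 22 pairs are impossible, including the one quoted in Section I. We do not know the cause. These particular pairs can also be excluded by the cruder bounds of Section II-A, since purity equals AC for two balanced classes.

The new bounds matter most when $k$ is large. On the balanced COIL-100 dataset with $k=100$, the reported NMI of 79.57% gives $h\approx1.357$. The bound $1-\mathrm{AC}\le h$ is then vacuous, whereas Theorem 3 guarantees $\mathrm{AC}\ge29.4\%$.

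## V. CONCLUSION

For balanced classes and at most as many clusters as classes, the linear program (9) gives the best lower bound on accuracy in terms of $(1-\mathrm{NMI})\log k$ that holds for all $k$. Its extreme regimes are governed by the constants $3/4$ and $e^{-1/e}$. We have not found a closed form for $\Psi$ beyond $h=16/11$, and we have not determined the whole function $a_k$ for each fixed $k$.

## APPENDIX A
## PROOF OF THEOREM 1

Apply (5) to $P$. Then apply (6) to every row of $x$ and every column of $y$. This gives layers $\ell$ with sizes $t_\ell$ and masses $\pi_\ell$, where $\sum_\ell\pi_\ell=1$. Since $x_{ij}\le\alpha_i$ and $y_{ij}\le\beta_j$,

$$\sum_\ell\frac{\pi_\ell}{t_\ell}\le\sum_i\alpha_i+\sum_j\beta_j=\mathrm{AC}.$$

Superadditivity and non-negativity of $\mathcal E$ give

$$\sum_\ell\pi_\ell\log t_\ell\le\sum_i\mathcal E(x_{i\cdot})+\sum_j\mathcal E(y_{\cdot j})\le\mathrm{VI}.$$

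Since $\Phi$ is convex and decreasing, $\mathrm{AC}\ge\sum_\ell\pi_\ell\Phi(\log t_\ell)\ge\Phi(\mathrm{VI})$.

For equality, take one cluster of mass $\omega$ made of $s$ equal classes, and another of mass $1-\omega$ made of $s+1$ further equal classes. As $\omega$ varies, $(\mathrm{VI},\mathrm{AC})$ traces a side of $\Phi$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

The matrix with entries $p_{ij}/\max\{p_i,q_j\}$, taken to be zero where $p_{ij}=0$, has row and column sums at most one. It is therefore dominated by a convex combination of permutation matrices. By Jensen's inequality,

$$\log\mathrm{AC}\ge\log\sum_{ij}\frac{p_{ij}^2}{\max\{p_i,q_j\}}\ge\mathrm{MI}+\sum_{ij}p_{ij}\log\min\{p_i,q_j\}.\tag{12}$$

We have $\sum_{ij}p_{ij}/\min\{p_i,q_j\}\le\sum_{ij}p_{ij}(1/p_i+1/q_j)\le2k$. By Jensen's inequality again, the last sum in (12) is at least $-\log(2k)$.

For a balanced table, that sum equals

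$$-\log k-\sum_{j:\,q_j<1/k}q_j\log\frac1{kq_j}.$$

Each of the at most $k$ subtracted terms is at most $(\log e)/(ek)$. This proves (7), and Lemma 4 shows that its constant is optimal.

For the constant $1/2$, form a table from $N$ blocks of shape $s\times1$ and $N$ blocks of shape $1\times s$. Place them on disjoint rows and columns, and make all non-zero cells equal. Then

$$k=N(s+1),\quad\mathrm{AC}=\frac1s,\quad\mathrm{MI}=\log(2N),\quad H(C)=H(C')=\log(2N\sqrt s).\tag{13}$$

Hence $k\,\mathrm{AC}/2^{\mathrm{MI}}=(s+1)/(2s)\to1/2$ as $s\to\infty$. ∎

## APPENDIX C
## PROOF OF COROLLARY 1

Put $M=\max\{H(C),H(C')\}\le\log k$. Then $\mathrm{MI}=\eta M$ and $\mathrm{VI}\le2(1-\eta)M$. The first bound follows from (4).

Theorems 1 and 2 and (3) give

$$-\log\mathrm{AC}\le2(1-\eta)M,\qquad-\log\mathrm{AC}\le\log(2k)-\eta M.$$

Combining these with weights $\eta/(2-\eta)$ and $2(1-\eta)/(2-\eta)$ eliminates $M$ and gives the second bound.

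For optimality, let $N\to\infty$ in (13). With $s=2$, both sides of the first bound tend to $1/2$. With $s=\lceil N^{2(1-\eta)/\eta}\rceil$, we get $\mathrm{NMI}\to\eta$ and $\mathrm{AC}=k^{-2(1-\eta)/(2-\eta)+o(1)}$. ∎

## APPENDIX D
## PROOF OF LEMMA 1

Let $P$ be balanced, and put $A=kP$. Its rows sum to one, and $\nu(A)=k\,\mathrm{AC}$. Apply (5), noting that $0\le\beta_j\le1$. Apply (6) to row $i$ of $x$, obtaining masses $\pi_{it}$ and sets $S_{it}$.

For each column $j$, define a random vector $Z^j\in\mathbb R^k$. First choose one of two modes, and then draw the coordinates independently.

- With probability $\beta_j$, choose the *merge mode*. Coordinate $i$ is $1$ with probability $y_{ij}/\beta_j$, and is $0$ otherwise.
- With probability $1-\beta_j$, choose the *split mode*. For each $t$ with $j\in S_{it}$, coordinate $i$ is $1/t$ with probability $\pi_{it}/(1-\beta_j)$. With the remaining probability it is $0$.

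We check that the second rule is a probability distribution. If $x_{ij}=0$, then $\pi_{it}=0$ whenever $j\in S_{it}$. If $x_{ij}>0$, then $y_{ij}=\beta_j$, and so

$$\sum_t\pi_{it}=|x_{i\cdot}|=1-|y_{i\cdot}|\le1-\beta_j.$$

By (6), $\mathbb E Z^j_i=y_{ij}+x_{ij}=A_{ij}$. Unless $Z^j=0$, its non-zero coordinates form a type of the kind given by its mode. Put

$$w_\tau=\frac1k\sum_j\Pr[Z^j\text{ has type }\tau].$$

This vector has finite support, $\sum_\tau w_\tau\le1$, and $\sum_\tau w_\tau|z_\tau|=\frac1k\sum_{ij}A_{ij}=1$. By concavity,

$$\sum_\tau w_\tau\mathcal E(z_\tau)=\frac1k\sum_j\mathbb E\,\mathcal E(Z^j)\le\frac1k\sum_j\mathcal E(A_{\cdot j})=H(C\mid C').$$

The total expected charge from the merge modes is at most $\sum_j\beta_j$. Since $|S_{it}|=t$, the total from the split modes is

$$\sum_{i,t}\ \sum_{j\in S_{it}}\frac{\pi_{it}}{t^2}=\sum_{i,t}\frac{\pi_{it}}t=\sum_i\max_jx_{ij}\le\sum_i\alpha_i.$$

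Thus $\sum_\tau w_\tau\kappa_\tau\le\nu(A)/k=\mathrm{AC}$. If $H(C\mid C')\le h$, then $w$ is feasible in (9), and $\mathrm{AC}\ge\Psi(h)$. ∎

## APPENDIX E
## PROOF OF LEMMA 2

For each type $\tau$ in the support of $w$, we build a block of $T_\tau$ clusters of that type. It contains $T_\tau|z_\tau|$ whole classes, and its matching weight is at most $T_\tau\kappa_\tau$.

For a merge type, take $T_\tau=1$. For a split type $(1/t_1,\dots,1/t_n)$, let $T_\tau$ be a common multiple of the $t_i$. For each $i$, divide the $T_\tau$ clusters into groups of $t_i$, and spread a new class evenly over each group. A class of this kind contributes at most $1/t_i$ to a matching. The total is at most $\sum_iT_\tau/t_i^2=T_\tau\kappa_\tau$.

Take $\lfloor(k-1)w_\tau/T_\tau\rfloor$ disjoint copies of each block. They use at most $k-1$ clusters, and between $k-O(1)$ and $k-1$ classes. Put the remaining classes into one further cluster, which adds $O(1)$ to both the entropy sum and the matching weight. Dividing by $k$ gives the required table. ∎

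## APPENDIX F
## PROOF OF LEMMA 3

*Merge types.* Here (10) reads $(1+\mu)/s+\lambda\log s\ge\theta$. The left side decreases and then increases in $s$. In rows 1, 2 and 4, equality holds at the consecutive values $s=1,2$, $s=2,3$ and $s=3,4$, respectively. In row 3, the values at $s=2,3,4$ are $0.863\ldots$, $5/6$ and $0.852\ldots$. Hence the inequality holds for all integers $s\ge1$.

*Split types.* We use three properties of each row:

$$\theta=\min_{t\in\mathbb N}\Big(\frac1t+\mu t\Big),\qquad\mu\le4\lambda^2,\qquad2\theta^3\le27\lambda\mu.\tag{14}$$

The minimum is at $t=2$ when $1/6\le\mu\le1/2$, and at $t=3$ when $1/12\le\mu\le1/6$. The second property is immediate from Table 1. In the four rows, the pairs $(2\theta^3,27\lambda\mu)$ are approximately $(6.75,10.13)$, $(1.82,2.23)$, $(1.16,1.26)$ and $(0.810,0.834)$.

For $s\ge2$ and $c>0$, we claim that

$$g_s(c):=\mu+c^2/s+(\lambda\log s-\theta)c\ge0.\tag{15}$$

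It suffices to show $2\sqrt{\mu/s}+\lambda\log s\ge\theta$. The left side increases for $s\ge2$, because $\sqrt{\mu/2}\le\sqrt2\lambda<\lambda/\ln2$. At $s=2$, the arithmetic–geometric mean inequality bounds it below by $3(\lambda\mu/2)^{1/3}\ge\theta$.

Now let $z$ be a split type. Put $c=|z|$, $S=\sum_iz_i^2$ and $\Gamma=\mu+S+\lambda\mathcal E(z)-\theta c$. We must show $\Gamma\ge0$. We apply the theorem of [8] to $z/c$.

Suppose that $S\le c^2/2$. Write $S/c^2=\omega/s+(1-\omega)/(s+1)$ with $s\ge2$ and $0\le\omega\le1$. Then $\Gamma\ge\omega g_s(c)+(1-\omega)g_{s+1}(c)\ge0$.

Suppose instead that $S>c^2/2$. The first side of the polygon gives $\mathcal E(z)\ge2(c-S/c)$, so

$$\Gamma\ge\mu+(1-2\lambda/c)S+(2\lambda-\theta)c.\tag{16}$$

If $c\ge2\lambda$, the right side is at least $g_2(c)\ge0$.

If $c<2\lambda$, let $u=\max_iz_i$ and $b=c-u$. Then $S\le u^2+b^2$. Also $uc\ge S>c^2/2$, so $0\le b<u$. From (16),

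$$\begin{aligned}\Gamma&\ge\mu+u^2+b^2+4\lambda ub/c-\theta c\\&\ge\mu+u^2-\theta u+b\big(4\sqrt{\lambda u}-u-\theta\big),\end{aligned}$$

where the second step uses $c+4\lambda u/c\ge4\sqrt{\lambda u}$.

The last expression is affine in $b$, so it is enough to check $b=0$ and $b=u$. At $b=0$ it is non-negative by the first property in (14), since $1/u$ is an integer. At $b=u$ it equals $\mu-2\theta u+4\sqrt\lambda\,u^{3/2}$. The minimum of this over $u>0$ is $\mu-2\theta^3/(27\lambda)\ge0$. ∎

## APPENDIX G
## PROOF OF LEMMA 4

Fix $0<\varepsilon<1/2$, and put

$$s=\lfloor2^he^{(1-2\varepsilon)/e}\rfloor,\qquad s'=\lceil s/e\rceil,\qquad N=\lfloor(1-\varepsilon)k/s\rfloor.$$

Then $s\to\infty$ and $s/k\to0$.

Form $N$ disjoint blocks. In each block, spread $s'$ classes evenly over the same $s$ clusters. These blocks contain a fraction $\omega=Ns'/k\to(1-\varepsilon)/e$ of the classes. Merge the other classes in groups of $s$, allowing the last group to be smaller. The number of clusters is at most $(1-\varepsilon)k+k/s+1$, which is eventually at most $k$.

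A matching gains at most $1/s$ from each class in the blocks, and at most one from each merged group. Hence $\mathrm{AC}\le1/s+1/k$. Moreover,

$$H(C\mid C')\le\log s-\omega\log\frac{s}{s'}\le h-\frac{\varepsilon\log e}{e}+o(1),$$

which is eventually at most $h$. Therefore $\limsup2^ha_k(h)\le e^{-(1-2\varepsilon)/e}$. Let $\varepsilon\to0$. ∎
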